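# How Large Must the Test Sets Be in a Theorem of the Alternative without Regularity Assumption?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Lagrange multipliers on all test sets of cardinality less than $\kappa$ (regular and uncountable) yield a global multiplier when no regularity is assumed. This holds for all convex systems with bornological constraint space if and only if $\kappa$ is $\omega_1$-strongly compact. For linear inequalities we find the exact requirement on $\kappa$ for every hereditary class of sign patterns. Under the continuum hypothesis, each class that allows three unknowns in an inequality needs an $\omega_1$-strongly compact cardinal. Relative to a supercompact cardinal, it is consistent that $\kappa=2^{\aleph_0}$ suffices for two unknowns, and also for a bounded number of unknowns with positive coefficients.

## 1. Introduction and Problem Statement

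The following *assumptions* apply to the whole note:

> $Y$ is a real locally convex space and $Z$ a real topological vector space;
> $P\subset Y$ and $Q\subset Z$ are convex cones containing $0$, $P$ is closed, and $Q$ has an interior point $q^o$;
> $S\subset Y\times Z$ is convex and nonempty;
> $\kappa$ is a regular uncountable cardinal.

Heinecke and Oettli [5] study the system

(1) $\qquad (y,z)\in S,\quad y\in -P,\quad z\in\operatorname{int}(-Q).$

Let $P^*$ and $Q^*$ consist of the continuous linear functionals that are nonnegative on $P$ and on $Q$. We call $(y^*,z^*)\in P^*\times Q^*$ with $z^*\ne0$ a *multiplier on the test set* $W\subset S$ if

(2) $\qquad \langle y^*,y\rangle+\langle z^*,z\rangle\ge0\quad\forall\,(y,z)\in W.$

A multiplier on $S$ is called *global*. Theorem 1 of [5] characterizes the inconsistency of (1) by approximate multipliers on finite test sets. Theorem 2 of [5] merges these into a global multiplier, provided that $0\in\operatorname{int}(\operatorname{conv}\mathcal Y+P)$ for a finite subset $\mathcal Y$ of the projection of $S$ to $Y$. We ask whether this regularity assumption can be traded for larger test sets, that is, for the condition

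(3) $\qquad$ every $W\subset S$ with $|W|<\kappa$ has a multiplier.

We say that $\kappa$ *suffices* for a class of systems if, within this class, (3) implies the existence of a global multiplier.

For metrizable $Y$, countable test sets are enough (remark 1 in Section 2). Our main examples are *linear systems*

(4) $\qquad \sum_{\gamma\in\Gamma}a_\gamma u_\gamma\ge b\qquad\forall\,(a,b)\in G,$

with real unknowns $u_\gamma$ and finitely many nonzero coefficients in each inequality. Here $Y:=\mathbb R^{(\Gamma)}$ carries the finest locally convex topology, $P:=\{0\}$, $Z:=\mathbb R$, $Q:=\mathbb R_+$, and $S:=\operatorname{conv}\{(a,-b)\mid(a,b)\in G\}$. Every linear functional on $Y$ is continuous, so no topological obstacle is present. Global multipliers with $z^*=1$ are the solutions of (4), and (3) says that all subsystems of fewer than $\kappa$ inequalities are solvable. For linear *equations*, finite subsystems would be enough.

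The cardinal $\kappa$ is *$\omega_1$-strongly compact* if every $\kappa$-complete filter is contained in a countably complete ultrafilter [1]. Such a $\kappa$ is at least the first measurable cardinal, so its existence cannot be proved in ZFC. Theorem 1 shows that exactly these cardinals suffice for bornological $Y$. Theorem 2 shows that, below the first weakly inaccessible cardinal, the test sets may have to be as large as the dimension of $Y$. Our main results are Theorems 3 and 4. The former classifies linear systems by the signs of their coefficients. The latter shows that the resulting hierarchy collapses at a finite level if $2^{\aleph_0}<\aleph_\omega$.

The closest earlier work concerns nonconvex constraints. Łoś [10] and Mycielski [11] proved incompactness results for integer equations and for closed subsets of $\mathbb N^\lambda$. Bagaria and Magidor [1], [2] characterized $\omega_1$-strong compactness through abelian groups and through products of Lindelöf spaces. The positive half of Theorem 1 for systems (4) follows from their work; the point of that theorem is that convexity does not help. Lemma 1 adapts an argument on positive functionals that goes back to Hewitt [6], and Theorem 2 uses Ulam's matrix [13]. We know of no earlier version of Theorem 3 or Theorem 4 b).

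## 2. The general case

We write $\mathbb N:=\{1,2,\dots\}$, and all filters are proper. Given a filter $\mathcal F$ on $I$, "a.e." means "on some member of $\mathcal F$". An ultrafilter is countably complete if and only if each $f:I\to\mathbb N$ is bounded on one of its members. In that case each real function on $I$ is constant on a member. For these and other standard facts of set theory see [8].

**Lemma 1.** Let $\mathcal F$ be a filter on $I$. Let $N:\mathbb R_+^I\to\mathbb R_+$ be subadditive, with $N(1)>0$, $N(cg)=cN(g)$ for $c=0,1,2,\dots$, and $N(g)\le N(h)$ whenever $g\le h$ a.e. Then $\mathcal F$ is contained in a countably complete ultrafilter.

Proof. The sets $A$ with $N(1_{I\setminus A})=0$ form a filter $\mathcal G\supset\mathcal F$. Let $f:I\to\mathbb N$, and suppose that $m_k:=N(1_{\{f>k\}})>0$ for all $k$. Choose integers $c_k\ge k/m_k$. The function $g:=\sum_kc_k1_{\{f>k\}}$ is finite everywhere, and $N(g)\ge k$ for all $k$, which is impossible. So each $f$ is bounded on a member of $\mathcal G$, and any ultrafilter containing $\mathcal G$ is countably complete. q.e.d.

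**Theorem 1.** The following statements are equivalent:

(i) $\kappa$ is $\omega_1$-strongly compact.

(ii) $\kappa$ suffices for all systems (1) with $Y$ bornological.

(iii) $\kappa$ suffices for all systems (4) with integer coefficients and at most three unknowns in each inequality.

Proof. a) Assume (i) and (3). Let $I$ be the set of all $W\subset S$ with $|W|<\kappa$. For $W\in I$ choose a multiplier $(y_W^*,z_W^*)$ with $\langle z_W^*,q^o\rangle=1$. Since $\kappa$ is regular, the sets $\{W\mid W\supset W_0\}$, $W_0\in I$, generate a $\kappa$-complete filter. Extend it to a countably complete ultrafilter $\mathcal U$.

Let $y^*(y)$ be the value that $W\mapsto\langle y_W^*,y\rangle$ takes on a member of $\mathcal U$, and define $z^*(z)$ likewise. On any countable set of arguments, $(y^*,z^*)$ agrees with some $(y_W^*,z_W^*)$, where $W$ may be required to contain a given point of $S$. Hence $y^*$ and $z^*$ are linear, nonnegative on $P$ and $Q$, and satisfy $z^*(q^o)=1$ as well as (2) on $S$. For the same reason $y^*$ is bounded on bounded sequences, so it is continuous on the bornological space $Y$. Finally $z^*$ is continuous, being nonnegative on $\operatorname{int}Q$. This proves (ii).

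b) (ii) implies (iii), because $\mathbb R^{(\Gamma)}$ is bornological.

c) Assume (iii), and let $\mathcal F$ be a $\kappa$-complete filter on $I$. Take unknowns $u_g$, $g\in\mathbb R_+^I$, and impose
$$u_g+u_h=u_{g+h},\qquad u_1\ge1,\qquad u_g\le u_h\ \text{ whenever }g\le h\text{ a.e.}$$
Fewer than $\kappa$ of these conditions involve fewer than $\kappa$ members of $\mathcal F$. If $i$ is a common point of these members, then $u_g:=g(i)$ solves the subsystem. By (iii) the whole system has a solution, and Lemma 1 applies to $N(g):=u_g$. q.e.d.

*Remarks*

1) If $Y$ has a countable base $(V_n)$ at $0$, then $\aleph_1$ suffices. Indeed, the pairs in $P^*\times Q^*$ with $|y^*|\le1$ on $V_n$ and $\langle z^*,q^o\rangle=1$ form a weak\*-compact set $K_n$, by Alaoglu's theorem. If there is no global multiplier, then some finite $W_n$ has no multiplier in $K_n$, and $\bigcup_nW_n$ has none at all.

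2) Some hypothesis on $Y$ is needed in (ii). Take $Y:=\mathbb R^\kappa$ with the product topology, $P:=\{0\}$, $Z:=\mathbb R$, $Q:=\mathbb R_+$, and $S:=\operatorname{conv}\{(1_{[\alpha,\kappa)},-1)\mid\alpha<\kappa\}$. Coordinate functionals give (3). But each $y^*\in Y^*$ vanishes on $1_{[\alpha,\kappa)}$ for large $\alpha$, so no global multiplier exists.

The system in part c) has very many unknowns. For smaller cardinals the loss in dimension can be avoided.

**Theorem 2.** Let $\lambda$ be an infinite cardinal such that no cardinal $\le\lambda$ is weakly inaccessible. Then there is an unsolvable system (4) with $|\Gamma|=|G|=\lambda$ and at most three unknowns in each inequality, all of whose subsystems of smaller cardinality are solvable.

Proof. Let $H$ be an additive group of integer-valued functions on $\lambda$ that contains $1$ and the indicators of all points. A *weight* is an additive map $\ell:H\to\mathbb R$ that is nonnegative on nonnegative functions. We write $\ell(A)$ for $\ell(1_A)$. By induction we construct such a group $H_\lambda$, of cardinality $\lambda$, for which every weight with $\ell(\lambda)>0$ is positive at some point.

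For $\lambda=\omega$ we adjoin the identity function. If all points have weight zero, then $\ell(\mathrm{id})\ge k\,\ell(\omega)$ for all $k$, so $\ell(\omega)=0$.

Now let $\lambda>\omega$. For an infinite cardinal $\mu<\lambda$, a set $J\subset\lambda$ and a map $e:J\to\mu$, the *pull-backs* along $e$ are the functions equal to $\varphi\circ e$ on $J$ and to $0$ elsewhere, where $\varphi\in H_\mu$. If $H$ contains them, the induction hypothesis gives:

$(*)\qquad$ if $\ell(J)>0$, then some fibre of $e$ has positive weight.

We adjoin the pull-backs along at most $\lambda$ maps.

Case 1: $\lambda$ is singular. Use a map $\lambda\to\operatorname{cf}\lambda$ with fibres of cardinality less than $\lambda$, and an injection of each fibre into an infinite cardinal below $\lambda$. Then apply $(*)$ twice.

Case 2: $\lambda=\mu^+$. Fix injections $j_\beta:\beta\to\mu$ for $\beta<\lambda$. For each $\alpha<\lambda$ use the map $j_{\alpha+1}$, and the map $\beta\mapsto j_\beta(\alpha)$ defined for $\beta>\alpha$. Suppose that $\ell(\lambda)>0$ and all points have weight zero. By $(*)$ the set $\{\beta\mid\beta\le\alpha\}$ has weight zero. By $(*)$ again, some set $\{\beta>\alpha\mid j_\beta(\alpha)=\xi_\alpha\}$ has positive weight. Uncountably many $\alpha$ share the same $\xi_\alpha$, and their sets are pairwise disjoint. This contradicts $\ell(\lambda)<\infty$.

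With unknowns $u_g$, $g\in H_\lambda$, the system
$$u_g+u_h=u_{g+h},\qquad u_g\ge0\ \ (g\ge0),\qquad u_1\ge1,\qquad u_{1_{\{\alpha\}}}\le0\ \ (\alpha<\lambda)$$
is therefore unsolvable. A smaller subsystem omits the last condition for some $\alpha$, and is solved by $u_g:=g(\alpha)$. q.e.d.

## 3. The linear case

An inequality in (4) has *type* $(r,s)$ if $r$ of its coefficients are positive and $s$ are negative. Let $\mathcal T$ be a nonempty set of types which is *hereditary*: with $(r,s)$ it contains all $(r',s')$ with $r'\le r$ and $s'\le s$. A *$\mathcal T$-system* is a system (4) whose types lie in $\mathcal T$. We define the *index* $p(\mathcal T)$ as follows:

> $p(\mathcal T):=\infty$ if $\mathcal T$ contains $(2,1)$, or $(1,2)$, or both $(3,0)$ and $(0,2)$, or both $(2,0)$ and $(0,3)$;
> otherwise $p(\mathcal T):=\sup\,(\{1\}\cup\{r+s\mid(r,s)\in\mathcal T\})$.

For example, inequalities with at most two unknowns, which describe potentials in networks with gains, have index 2. Covering inequalities with at most $r$ unknowns have index $r$.

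A *choice of bounds* on a set $I$ assigns a real number $M_f$ to each $f:I\to\mathbb N$. We then write $A_f:=\{i\in I\mid f(i)\le M_f\}$. For $p\in\mathbb N\cup\{\infty\}$ consider the condition

> $(\mathrm H_p)$ For every $\kappa$-complete filter $\mathcal F$ on a set $I$ there is a choice of bounds such that any $p$ of the sets $A_f$ (any finitely many, if $p=\infty$) have a common point in each member of $\mathcal F$.

Repetitions are allowed, so $(\mathrm H_p)$ becomes stronger as $p$ increases. Condition $(\mathrm H_1)$ always holds, since $\mathcal F$ is countably complete. Condition $(\mathrm H_\infty)$ is equivalent to $\omega_1$-strong compactness: it says that $\mathcal F$ and suitable sets $A_f$ lie in one ultrafilter.

We say that a map $L:\mathbb R^I\to\mathbb R$ *respects* $(r,s)$ if
$$\sum_ja_jg_j\ge b\ \text{ a.e.}\quad\Longrightarrow\quad\sum_ja_jL(g_j)\ge b$$
whenever at most $r$ of the $a_j$ are positive and at most $s$ are negative.

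**Lemma 2.** $\kappa$ suffices for $\mathcal T$-systems if and only if for every $\kappa$-complete filter there is a map $L$ respecting all types in $\mathcal T$.

Proof. The requirements on the unknowns $L(g)$ form a $\mathcal T$-system, since $\mathcal T$ is hereditary. Fewer than $\kappa$ of them are satisfied by a point evaluation. This proves necessity.

Conversely, let a $\mathcal T$-system satisfy (3). The solution sets of its subsystems of cardinality less than $\kappa$ generate a $\kappa$-complete filter on $I:=\mathbb R^\Gamma$. The values of $L$ at the coordinate functions solve the system. q.e.d.

The next lemma is the familiar doubling of variables for two-variable systems (compare [7]).

**Lemma 3.** If $L$ respects $(1,1)$, then $\tilde L(g):=\frac12(L(g)-L(-g))$ respects all $(r,s)$ with $r+s\le2$.

Proof. Let $a_1g_1+a_2g_2\ge b$ a.e. Since $\tilde L$ is odd, we may assume $a_1,a_2\ge0$. Then $a_1L(g_1)-a_2L(-g_2)\ge b$ and $-a_1L(-g_1)+a_2L(g_2)\ge b$. Take the average. q.e.d.

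**Theorem 3.** Let $\mathcal T$ be hereditary and $p:=p(\mathcal T)$. The following statements are equivalent:

(i) $\kappa$ suffices for all $\mathcal T$-systems.

(ii) $\kappa$ satisfies $(\mathrm H_p)$.

Proof. If $p=1$, both statements are true, because a family of closed half-lines in $\mathbb R$ has the same intersection as some countable subfamily. Let $p\ge2$. The substitution $u\mapsto-u$ allows us to interchange the roles of $r$ and $s$. Fix a $\kappa$-complete filter $\mathcal F$ on $I$.

a) Assume (i), and take $L$ from Lemma 2.

Case 1: $p<\infty$. Up to symmetry, either $(p,0)\in\mathcal T$, or $p=2$ and $(1,1)\in\mathcal T$. By Lemma 3 we may assume in both cases that $L$ respects $(p,0)$. For $f:I\to\mathbb N$ we have $L(f)\ge1$, and we set $M_f:=2pL(f)$. If $A_{f_1}\cap\dots\cap A_{f_p}$ missed a member of $\mathcal F$, then $\sum_jf_j/M_{f_j}\ge1$ would hold a.e. This would give $\frac12=\sum_jL(f_j)/M_{f_j}\ge1$. Hence $(\mathrm H_p)$ holds.

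Case 2: $p=\infty$. Up to symmetry, $\mathcal T$ contains all $(r,0)$, or $(2,1)$, or both $(3,0)$ and $(0,2)$. In the last case the types $(2,0)$ and $(0,2)$ give $L(-g)=-L(g)$, so $L$ respects $(2,1)$. If $L$ respects $(2,1)$, then by induction $L(\sum_ja_jg_j)\le\sum_ja_jL(g_j)$ for $a_j\ge0$. Moreover $L(h)\ge b$ whenever $h\ge b$ a.e. So in every case $L$ respects all $(r,0)$. For $g\ge0$ put
$$N(g):=\inf\Big\{\sum_ja_jL(g_j)\ \Big|\ a_j\ge0,\ g_j\ge0,\ \sum_ja_jg_j\ge g\text{ a.e.}\Big\},$$
where the sums are finite. Then $0\le N(g)\le L(g)$ and $N(1)\ge1$. Also $N$ is subadditive, positively homogeneous and a.e. monotone. Lemma 1 gives $(\mathrm H_\infty)$.

b) Assume (ii). If $p=\infty$, apply Theorem 1. Otherwise take bounds as in $(\mathrm H_p)$ and put
$$L(g):=\inf\{t\mid g\le t\text{ on }A_f\cap E\text{ for some }f:I\to\mathbb N\text{ and some }E\in\mathcal F\}.$$
Choose $f:I\to\mathbb N$ with $f\ge|g|$. Then $|g|\le M_f$ on $A_f$, and $A_f$ meets every set $A_{f'}\cap E$. Hence $|L(g)|\le M_f$, so $L$ is real-valued.

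Let $\sum_{j=1}^pa_jg_j\ge b$ on $E\in\mathcal F$, with $a_j\ge0$, and let $t_j>L(g_j)$. There are sets $A_{f_j}\cap E_j$ on which $g_j\le t_j$, and they have a common point in $E$. Thus $\sum_ja_jt_j\ge b$, and $L$ respects $(p,0)$.

Let $ag-a'g'\ge b$ a.e., with $a\ge0$ and $a'>0$. If $g\le t$ on $A_f\cap E$, then $g'\le(at-b)/a'$ on $A_f\cap E'$ for some $E'\in\mathcal F$. Hence $a'L(g')\le aL(g)-b$, and $L$ respects $(1,1)$.

By the definition of the index there are, up to symmetry, two possibilities. Either all types in $\mathcal T$ lie below $(p,0)$ or $(1,1)$, or all of them satisfy $r+s\le2$. Accordingly $L$ or $\tilde L$ respects them all, and Lemma 2 gives (i). q.e.d.

## 4. Systems of finite index

For finite $p\ge2$, condition $(\mathrm H_p)$ controls only $p$ sets at a time. We show that it nevertheless produces an ultrafilter when the continuum is small. The inductive step below uses ladder systems and pressing down, as in Fleissner's examples [3].

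**Lemma 4.** Let $n\ge0$, let bounds be chosen on $I$, and let $\pi:I\to\omega_n$ be any map. Then some intersection $B$ of $2^n$ sets $A_f$ has finite image $\pi(B)$.

Proof. For $n=0$ take $f:=\pi+1$. Assume the assertion for $n$, put $\mu:=\omega_n$, and let $\pi:I\to\mu^+$. The set $D:=\{\delta<\mu^+\mid\operatorname{cf}\delta=\mu\}$ is stationary. For $\delta\in D$ fix a strictly increasing sequence $(\delta_\nu)_{\nu<\mu}$ cofinal in $\delta$. If $\delta\ne\delta'$, then $\delta_\nu\ne\delta'_\nu$ for all large $\nu$.

For each $\gamma<\mu^+$ there is a map $h_\gamma:D\cap\gamma\to\mu$ such that

(5) $\qquad \delta_\nu\ne\delta'_\nu\quad$ whenever $\delta\ne\delta'$ lie in $D\cap\gamma$ and $\nu\ge\max\{h_\gamma(\delta),h_\gamma(\delta')\}$.

To see this, list $D\cap\gamma$ in order type at most $\mu$. Each $\delta$ has fewer than $\mu$ predecessors in the list. Since $\mu$ is regular, $h_\gamma(\delta)$ can be chosen large enough for all of them.

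For $\delta\in D$ define $e_\delta:\mu^+\to\mu$ so that $e_\delta$ is injective on $\{\gamma\mid\gamma\le\delta\}$ and $e_\delta(\gamma)=h_\gamma(\delta)$ for $\gamma>\delta$. The induction hypothesis, applied to $e_\delta\circ\pi$, gives an intersection $B_\delta$ of $2^n$ sets $A_f$ for which $e_\delta(\pi(B_\delta))$ is finite. Let $\nu(\delta)<\mu$ be a strict upper bound of this finite set. On a stationary subset of $D$ the function $\nu(\cdot)$ has a constant value $\nu$. By Fodor's theorem this subset contains $\delta<\delta'$ with $\delta_\nu=\delta'_\nu$.

Put $B:=B_\delta\cap B_{\delta'}$ and let $\gamma\in\pi(B)$. If $\gamma>\delta'$, then $h_\gamma(\delta)<\nu$ and $h_\gamma(\delta')<\nu$, contrary to (5). So $\pi(B)$ lies in the set where $e_{\delta'}$ is injective. Since $e_{\delta'}(\pi(B))$ is finite, so is $\pi(B)$. q.e.d.

**Theorem 4.** Let $n\ge1$.

a) The cardinal $\aleph_n$ does not satisfy $(\mathrm H_{2^n})$.

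b) If $2^{\aleph_0}\le\aleph_n$, then $\kappa$ satisfies $(\mathrm H_{2^n+1})$ if and only if it is $\omega_1$-strongly compact.

Proof. a) Apply Lemma 4 to the identity on $I:=\omega_n$, and consider the filter generated by the final segments.

b) Only the necessity of $\omega_1$-strong compactness requires proof. Let $\mathcal F$ be a $\kappa$-complete filter on $I$, with bounds as in $(\mathrm H_{2^n+1})$. Let $\mathcal B$ be the family of all intersections of $2^n$ sets $A_f$. Then

(6) $\qquad B\cap A_f\cap E\ne\emptyset\quad$ for all $B\in\mathcal B$, $f:I\to\mathbb N$, $E\in\mathcal F$.

Let $\Pi$ be the set of all maps $\pi:I\to\mathbb R$. Write $\pi\preceq\pi'$ if $\pi$ is constant on the fibres of $\pi'$. Since $|\mathbb R^{\mathbb N}|=|\mathbb R|$, every countable subset of $\Pi$ has an upper bound. Put
$$m(\pi):=\min\{|\pi(B)|\mid B\in\mathcal B\}.$$
This number is finite, by Lemma 4 and $|\mathbb R|\le\aleph_n$. It is also monotone in $\pi$. Hence $m(\cdot)$ is bounded by some $m\in\mathbb N$, for otherwise it would be infinite at an upper bound of a suitable sequence.

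For each $\pi$ choose $B_\pi\in\mathcal B$ and points $x_1(\pi),\dots,x_m(\pi)\in B_\pi$ at which $\pi$ takes all its values on $B_\pi$. Let $\mathcal V$ be an ultrafilter on $\Pi$ containing all sets $\{\pi'\mid\pi'\succeq\pi\}$. Define ultrafilters on $I$ by
$$\mathcal U_j:=\{A\subset I\mid\{\pi\mid x_j(\pi)\in A\}\in\mathcal V\}\qquad(j=1,\dots,m).$$
Let $A:=A_f\cap E$ with $E\in\mathcal F$, and let $\pi\succeq1_A$. Then $A$ is a union of fibres of $\pi$, and it meets $B_\pi$ by (6). So it contains one of the points $x_j(\pi)$. It follows that

(7) $\qquad$ every set $A_f\cap E$ with $E\in\mathcal F$ belongs to some $\mathcal U_j$.

Suppose that no $\mathcal U_j$ is a countably complete extension of $\mathcal F$. Then for each $j$ there are $E_j\in\mathcal F$ and $f_j:I\to\mathbb N$ such that $E_j\cap\{f_j\le M\}\notin\mathcal U_j$ for all $M$. With $f:=\max_jf_j$ and $E:=\bigcap_jE_j$, the set $A_f\cap E$ belongs to no $\mathcal U_j$. This contradicts (7). q.e.d.

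*Remarks*

1) Assume the continuum hypothesis, and let $\mathcal T$ contain a type with $r+s\ge3$. By Theorems 3 and 4, $\kappa$ suffices for $\mathcal T$-systems if and only if it is $\omega_1$-strongly compact. This applies already to inequalities $a_1u+a_2v+a_3w\ge b$ with $a_1,a_2,a_3\ge0$.

2) A hypothesis on the continuum is needed in b). We use measures in the manner of Nyikos [12]. Assume the following:

> For every set $X$ there is a countably additive probability, defined on all subsets of $\{s\subset X\mid |s|<\kappa\}$, which gives measure one to $\{s\mid x\in s\}$ for each $x\in X$.

Given a $\kappa$-complete filter $\mathcal F$ on $I$, take $X:=\mathcal F$ and send each $s$ to a common point of its members. The image measure is defined on all subsets of $I$ and equals one on $\mathcal F$. For finite $p$, choose $M_f$ so that $\{f>M_f\}$ has measure less than $1/p$. This proves $(\mathrm H_p)$.

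If $\kappa$ is supercompact, then after adding $\kappa$ random reals we have $\kappa=2^{\aleph_0}$ and the displayed assumption holds; see [4, §§545, 555]. The continuum is never $\omega_1$-strongly compact. So in this model $2^{\aleph_0}$ suffices for $\mathcal T$-systems exactly when $p(\mathcal T)<\infty$.

3) Index 2 has a topological meaning; related translations appear in [9]. Call a subset of a topological space *separated* if its points have pairwise disjoint neighbourhoods. Then $(\mathrm H_2)$ is equivalent to the following statement:

> If in a first countable Hausdorff space all closed discrete sets of cardinality less than $\kappa$ are separated, then all closed discrete sets are separated.

Proof. Assume $(\mathrm H_2)$. Let $D$ be closed and discrete, with decreasing neighbourhood bases $(U_k(d))_k$. For $D'\subset D$ with $|D'|<\kappa$, consider the set of all $i\in\mathbb N^D$ for which the $U_{i(d)}(d)$, $d\in D'$, are pairwise disjoint. These sets generate a $\kappa$-complete filter. Let $M_d$ be the bound of the coordinate function $i\mapsto i(d)$. Then the sets $U_{\lfloor M_d\rfloor}(d)$ are pairwise disjoint.

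Conversely, let a $\kappa$-complete filter $\mathcal F$ on $I$ be given, and call a set *null* if it misses a member of $\mathcal F$. Take as points all $f:I\to\mathbb N$. Add as isolated points all pairs $\{(f,k),(g,l)\}$ with $f\ne g$ for which $\{f\le k\}\cap\{g\le l\}$ is null. Let $U_k(f)$ consist of $f$ and the pairs containing some $(f,k')$ with $k'\ge k$. For $f\ne g$, the sets $U_k(f)$ and $U_l(g)$ meet exactly when $\{f\le k\}\cap\{g\le l\}$ is null.

Given fewer than $\kappa$ functions, choose $i\in I$ outside all null sets of this form that they define. Then the sets $U_{f(i)}(f)$ are pairwise disjoint. So the space is first countable and Hausdorff, and its closed discrete sets of cardinality less than $\kappa$ are separated. A separation of the closed discrete set $\mathbb N^I$ gives the bounds required in $(\mathrm H_2)$. q.e.d.

By [3] the topological statement fails for every $\kappa$ in the constructible universe. There, no cardinal suffices even for two unknowns. Whether the statement can hold for $\kappa=\aleph_2$ is Fleissner's reflection problem, which we do not settle. Nor do we know whether the numbers $2^n$ in Theorem 4 are optimal for $n\ge2$.

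## 5. Weakly efficient points

Let $C$ be a convex set, let $f:C\to Y$ be $P$-convex and $g:C\to Z$ be $Q$-convex, and let $x^o\in C$ satisfy $f(x^o)\in-P$. A *multiplier on* $\mathfrak X\subset C$ is a pair $(y^*,z^*)\in P^*\times Q^*$ with $z^*\ne0$ such that
$$\langle z^*,g(x^o)\rangle\le\langle y^*,f(x)\rangle+\langle z^*,g(x)\rangle\quad\forall x\in\mathfrak X.$$
The corollary in [5] characterizes weak efficiency of $x^o$ by an approximate form of this inequality on finite sets $\mathfrak X$.

**Corollary.** a) Let $\kappa$ be $\omega_1$-strongly compact and $Y$ bornological. If every $\mathfrak X\subset C$ with $|\mathfrak X|<\kappa$ has a multiplier, then $C$ has one.

b) Let $\kappa$ not be $\omega_1$-strongly compact. Then there is a linear program
$$\min\{g(x)\mid f(x)=0,\ x\in C\},\qquad C=\mathbb R_+^{(G)},\quad Y=\mathbb R^{(\Gamma)},$$
with at most three nonzero entries in each column of $f$ and with solution $x^o=0$, which has the following property. Every $\mathfrak X\subset C$ with $|\mathfrak X|<\kappa$ has a multiplier, but
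$$\inf_{x\in C}\big(\langle y^*,f(x)\rangle+g(x)\big)=-\infty\quad\text{for every linear functional }y^*\text{ on }Y.$$
Under the continuum hypothesis, the entries of $f$ can be taken nonnegative.

Proof. a) Apply Theorem 1 to the convex set $S:=\{(f(x),g(x)-g(x^o))\mid x\in C\}+P\times Q$.

b) Take an unsolvable system (4) satisfying (3), from Theorem 1 or from remark 1 in Section 4. Put $f(x):=\sum x_{(a,b)}\,a$ and $g(x):=-\sum x_{(a,b)}\,b$. A set $\mathfrak X$ with $|\mathfrak X|<\kappa$ involves fewer than $\kappa$ columns, so it has a multiplier with $z^*=1$. Applied to single feasible points, this shows that $x^o=0$ is optimal. On the other hand, every $y^*$ violates some inequality of (4), and the Lagrangean tends to $-\infty$ along the corresponding ray of $C$. q.e.d.
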